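\documentclass[11pt,letterpaper]{article}
\usepackage[in]{fullpage}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\TPR}{\mathrm{TPR}}
\newcommand{\nTPR}{\widetilde{\mathrm{TPR}}}

\title{On the Number of Layers in SynthID-Text:\\ A Short Proof and an Exact Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Omidi, Dong and Wang showed that the true positive rate (TPR) of SynthID-Text's mean score rises with the number of tournament layers, peaks, and then falls to the false positive rate (FPR). Their theorem concerns a normal model of the score with idealized collision probabilities.

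We give a short proof of this theorem, in which one symmetry identity replaces the calculations with watermarked densities. A second short argument proves the fall to the FPR for Tournament sampling itself, with no normal model and no collision probabilities. It rests on the fact that the probability of a text is a bounded martingale in the number of layers. The same fact shows that the Bayesian score never loses power when a layer is added. Unimodality, however, needs the idealization: we construct a language model whose exact TPR has two peaks.
\end{abstract}

\section{Introduction}

A generative watermark lets the provider of a large language model (LLM) recognize the model's output by correlating the sampled tokens with a secret key. \textbf{SynthID-Text} \cite{synthid} creates this correlation through a knockout tournament with $m$ layers. In each layer the key assigns a \emph{$g$-value} to every token, and the larger value wins the match. The detector tests whether the $g$-values of a text are unusually large.

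How does detection depend on $m$? The main result of Omidi, Dong and Wang \cite[Theorem~7, Corollaries~1--2]{odw} answers this question for the mean score. It gives a two-part formula for the TPR, which is unimodal in $m$ and tends to the FPR. Their proof imports the law of a watermarked $g$-value from \cite{synthid}. It then computes the moments, the threshold and the TPR separately for Bernoulli and uniform $g$-values. We show that the law is not needed and that one calculation covers both cases. For the limit, even the moments are not needed.

\medskip\noindent\textbf{Theoretical Findings:}
\begin{enumerate}[leftmargin=*,nosep]
\item A match shifts the mean of a standardized $g$-value and leaves its second moment unchanged. This yields the formula, the unimodality, the peak and the limit of \cite{odw} under that paper's assumptions (Theorem~\ref{thm:main} and Corollaries~\ref{cor:uni}--\ref{cor:peak}). The whole proof is in Appendices~\ref{app:match}--\ref{app:trend}.
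\item The exact TPR of the mean score tends to the FPR for every LLM (Theorem~\ref{thm:exact}). The exact TPR of the Bayesian score is non-decreasing (Theorem~\ref{thm:bayes}).
\item The exact TPR of the mean score need not be unimodal (Proposition~\ref{prop:two}).
\end{enumerate}

\medskip\noindent\textbf{Implications:} The failure of the mean score at large depth is a property of the sampler, and it follows from non-distortion. The single peak depends on the model used to analyze the sampler.

\section{Background}

\subsection{SynthID-Text for Generative LLM Watermarking}

Fix a finite vocabulary $\V$, a text length $T$ and an LLM $p_{LM}$. Each position $t\le T$ and layer $\ell\ge1$ has a table of $g$-values $(g_{t,\ell}(v))_{v\in\V}$. All entries are independent with law $f_g$ (Appendix~\ref{app:hyp}).

To generate $x_t$, the sampler draws $2^m$ independent candidates from $p_{LM}(\cdot\mid x_{<t})$ and plays a knockout tournament among them. A match in layer $\ell$ goes to the token with the larger entry of $g_{t,\ell}$, and a fair coin breaks ties. The last survivor is $x_t$.

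\subsection{$g$-Value Distribution, Score Function, and Detection Metric}

\noindent\textbf{$g$-Value Distribution:} Unless stated otherwise, $f_g$ is Bernoulli(0.5) or Uniform(0,1). Let $\mu$ and $\sigma^2$ be its mean and variance, and let $Y_{t,\ell}(v)=(g_{t,\ell}(v)-\mu)/\sigma$ be the \emph{standardized} values. The two cases will differ only in the constant
\[
\lambda=2\quad\text{for Bernoulli(0.5)},\qquad \lambda=\sqrt3\quad\text{for Uniform(0,1)}.
\]

\noindent\textbf{Score Function:} The \emph{mean score} of a text $x$ is the average of its $mT$ values $g_{t,\ell}(x_t)$. We use the equivalent statistic
\[
Z_m(x)=\frac1{\sqrt{mT}}\sum_{t\le T}\sum_{\ell\le m}Y_{t,\ell}(x_t).
\]
The \emph{Bayesian score} is the posterior probability of a watermark given these $mT$ values, for a prior in $(0,1)$. It is a strictly increasing function of their likelihood ratio.

\medskip\noindent\textbf{Detection Metric:} A text is flagged when its score exceeds a threshold. The TPR and FPR are the probabilities of flagging watermarked and unwatermarked text. Fix a target FPR $\epsilon\in(0,1/2)$ and put $z=\Phi^{-1}(1-\epsilon)$, where $\Phi$ is the standard normal CDF.

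\subsection{Preliminaries}

The \emph{collision probability} of a match is the probability that its two entrants are the same token. Write $C_{t,\ell}$ for its value at position $t$ and layer $\ell$, and put
\[
a_{t,\ell}=1-C_{t,\ell},\qquad S_m=\sum_{t\le T}\sum_{\ell\le m}a_{t,\ell},\qquad Q_m=\sum_{t\le T}\sum_{\ell\le m}a_{t,\ell}^2 .
\]
The following definition collects the assumptions of \cite[Theorem~7]{odw}.

\begin{definition}[The normal model of \cite{odw}]\label{def:model}\leavevmode
\begin{enumerate}[label=\textup{(N\arabic*)},leftmargin=*,nosep]
\item The $C_{t,\ell}$ are fixed numbers. The $g$-values of a watermarked text are independent, and the one at $(t,\ell)$ is distributed as the winner's value in a match with collision probability $C_{t,\ell}$. Both with and without the watermark, the score is replaced by a normal variable with the same mean and variance.
\item There is a last layer $M\ge1$ in which some $C_{t,\ell}$ is less than $1$.
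\item The averages $S_m/(mT)$ and $Q_m/(mT)$ are constant for $1\le m\le M$.
\end{enumerate}
We write $\nTPR_m$ for the TPR of the mean score at FPR $\epsilon$ in this model.
\end{definition}

Assumption (N1) comes from Section~3.1 of \cite{odw}, and (N2) from the statement of its Theorem~7.\footnote{That statement takes $M$ to be the layer after which the collision probabilities equal $1$, as we do. Its proof takes $M$ to be the first layer at which they equal $1$, which is one larger. Equation~(\ref{eq:main}) covers both readings, but the location of the peak requires the first.} Assumption (N3) is made in its Appendix~C.7, and says precisely that the coefficients $A$ and $B$ below do not depend on $m$.

\section{Theoretical Analysis}

We treat the mean score in the normal model, then the mean score for the sampler itself, and then the Bayesian score. \textbf{The proofs are in the Appendix.}

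\subsection{Mean Score}

\noindent\textbf{Score Function Analysis.} We need one fact about a single match.

\begin{lemma}\label{lem:match}
In a match with collision probability $1-a$, the winner's standardized value has mean $a/\lambda$ and second moment $1$.
\end{lemma}

\noindent\textbf{Derive TPR at FPR.} Without the watermark, $Z_m$ has mean $0$ and variance $1$, so the threshold is $z$. With the watermark, Lemma~\ref{lem:match} and (N1) give mean $S_m/(\lambda\sqrt{mT})$ and variance $1-Q_m/(\lambda^2mT)$. Therefore
\begin{equation}\label{eq:h}
\nTPR_m=1-\Phi(h(m)),\qquad h(m)=\frac{\lambda z\sqrt{mT}-S_m}{\sqrt{\lambda^2mT-Q_m}} .
\end{equation}
For independent $g$-values, the normal replacement changes the TPR and the FPR by only $O(1/\sqrt{mT})$ (Appendix~\ref{app:pre}).

\medskip\noindent\textbf{TPR Trend Analysis.} The next three statements are Theorem~7 and Corollaries~1--2 of \cite{odw}.

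\begin{theorem}\label{thm:main}
In the normal model, for both $g$-value distributions,
\begin{equation}\label{eq:main}
\nTPR_m=
\begin{cases}
1-\Phi\left(\dfrac{\hat A\sqrt m-Am}{B\sqrt m}\right)&\text{if }m\le M,\\[3ex]
1-\Phi\left(\dfrac{\hat A\sqrt m-\hat B}{\sqrt{\hat Cm-\hat D}}\right)&\text{if }m\ge M,
\end{cases}
\end{equation}
with the positive constants
\[
\hat A=\lambda z\sqrt T,\quad A=S_1,\quad B=\sqrt{\lambda^2T-Q_1},\quad
\hat B=S_M,\quad \hat C=\lambda^2T,\quad \hat D=Q_M .
\]
\end{theorem}

\begin{corollary}\label{cor:uni}
$\nTPR_m$ is unimodal in $m$: it increases up to a peak and decreases afterwards.
\end{corollary}

\begin{corollary}\label{cor:peak}
$\nTPR_m\to\epsilon$ as $m\to\infty$. The peak is at $m=M$ whenever $\lambda^2MT\ge z^2$.
\end{corollary}

The proof in \cite{odw} takes $\epsilon\in[0.01,0.5)$. In that range $z^2<6$, so the condition in Corollary~\ref{cor:peak} is automatic unless $M=T=1$. That case is a real exception, although \cite{odw} does not list it: uniform $g$-values with $a_{1,1}=1$ and $\epsilon=0.01$ give $h(1)\approx2.14>h(2)\approx2.10$. Our constants are those of \cite{odw}, except that its Bernoulli $B$ carries an extra factor $2$, which is inconsistent with the variance in its Theorem~3.

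\medskip\noindent\textbf{Intuitive Explanation:} The noise in the sum of the $g$-values grows like $\sqrt m$. The signal grows like $m$ up to layer $M$ and then stops.

\subsection{Mean Score without the Normal Model}

We now drop (N1)--(N3).

\medskip\noindent\textbf{Score Function Analysis.} Let $\F_m$ be the $\sigma$-field generated by the tables of layers $1,\dots,m$. For $x\in\V^T$, let $\pi_m(x)$ be the probability, given the tables, that the $m$-layer sampler outputs $x$. The next lemma is the non-distortion property of \cite{synthid}, applied to the last layer alone.

\begin{lemma}\label{lem:mart}
For every text $x$, we have $\E[\pi_{m+1}(x)\mid\F_m]=\pi_m(x)$. Consequently, with $\|\cdot\|_2$ the $L^2$ norm over the tables,
\[
\delta_k:=\sup_{m\ge k}\sum_{x\in\V^T}\|\pi_m(x)-\pi_k(x)\|_2\longrightarrow0\qquad\text{as }k\to\infty .
\]
\end{lemma}

\noindent\textbf{Derive TPR at FPR.} At the threshold $z$, the exact TPR is
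\begin{equation}\label{eq:exact}
\TPR_m=\sum_{x\in\V^T}\E\big[\pi_m(x)\,\mathbf 1\{Z_m(x)>z\}\big].
\end{equation}
In each term the text $x$ is fixed, so $Z_m(x)$ is a normalized sum of i.i.d.\ variables.

\medskip\noindent\textbf{TPR Trend Analysis.}

\begin{theorem}\label{thm:exact}
For every LLM, every $T$, and every $f_g$ with finite positive variance, $\TPR_m\to\epsilon$ as $m\to\infty$. The same holds if the threshold is calibrated, with randomized ties, to give FPR exactly $\epsilon$.
\end{theorem}

\noindent\textbf{Intuitive Explanation:} The early layers nearly settle the distribution of the text, while the late layers dominate its score. In the limit the text is chosen without regard to its score, just as an unwatermarked text is.

\subsection{Bayesian Score}

Lemma~\ref{lem:mart} also gives an exact counterpart of \cite[Corollaries~3--4]{odw}.

\begin{theorem}\label{thm:bayes}
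Compute the Bayesian score from the true likelihoods, and calibrate it, with randomized ties, to FPR exactly $\epsilon$. For every LLM, every $T$ and every $f_g$, its TPR is non-decreasing in $m$, and hence converges.
\end{theorem}

\noindent\textbf{Intuitive Explanation:} A new layer does not change the law of the earlier $g$-values, and an optimal detector is free to ignore it.

\section{Validity of the Assumptions}

One might hope to free Corollary~\ref{cor:uni} from (N2) and (N3) as well. This would be desirable, because the sampler does not satisfy (N2) unless the LLM is deterministic. Indeed, a token wins whenever all $2^m$ candidates equal it, so no token ever leaves the support.

However, (N3) cannot be weakened to the assumption that collision probabilities are non-decreasing in $\ell$. Take Bernoulli $g$-values, $\epsilon=0.01$, $T=25$ and $M=100$, with $a_{t,1}=1$ and $a_{t,\ell}=0.1$ for $2\le\ell\le100$. The numerator in (\ref{eq:h}) is $10z\sqrt m-22.5-2.5m$ for $m\le100$. It is negative at $m=1$, positive at $m=9$ and negative at $m=100$. So $\nTPR_m$ is above $1/2$, then below it, then above it again.

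The sampler itself can behave in the same way.

\begin{proposition}\label{prop:two}
For either $g$-value distribution and every $\eta\in(0,1)$, there are an LLM, a length $T$ and depths $1<m_2<m_3$ such that
\[
\TPR_1>1-\eta,\qquad \TPR_{m_2}<\epsilon+\eta,\qquad \TPR_{m_3}>1-\eta .
\]
\end{proposition}

\section{Discussions, Limitations and Future Work}

\noindent\textbf{Mean Score vs.\ Bayesian Score.} Theorem~\ref{thm:bayes} can fail for fitted likelihoods. Suppose a Bernoulli detector treats the $g$-values as independent, with one common collision probability below $1$. Its score is then an increasing function of the mean score, so Theorem~\ref{thm:exact} applies to it.

\medskip\noindent\textbf{Other Watermarking Schemes.} Theorems~\ref{thm:exact} and~\ref{thm:bayes} use the tournament only through Lemma~\ref{lem:mart}. They hold for any scheme in which each layer reweights the next-token distribution using a fresh table and preserves that distribution on average.

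\medskip\noindent\textbf{Limitations and Future Work.} Like \cite{odw}, we treat the non-distortionary sampler with ideal pseudorandomness. Theorem~\ref{thm:exact} keeps $T$ fixed and gives no rate. Proposition~\ref{prop:two} uses a very large vocabulary, so it does not conflict with the single peaks measured in \cite{odw}. We leave open which LLMs have a unimodal exact TPR.

\section{Related Work}

\noindent\textbf{SynthID-Text.} Dathathri et al.\ \cite{synthid} introduced the sampler and both scores. They proved non-distortion and found the law of the winner's $g$-value, from which the moments in Lemma~\ref{lem:match} can also be computed. The closest work is that of Omidi, Dong and Wang \cite{odw}. Theorem~\ref{thm:main} and its corollaries are theirs, as is the plan of splitting at $M$ and studying the argument of $\Phi$. The trends in Theorems~\ref{thm:exact} and~\ref{thm:bayes} were also identified there, under independence and normal approximations.

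\medskip\noindent\textbf{Layered watermarks.} Chen et al.\ \cite{chen} show that a distortion-free layer cannot increase the expected entropy, and that it weakens the signal of later layers. Gao et al.\ \cite{gao} bound the evidence in a distortion-free watermark by the entropy, and show that tournaments approach this bound geometrically in the depth. Our proofs do not use these results.

\medskip\noindent\textbf{Probabilistic tools.} Conditioning on finitely many summands does not affect the central limit theorem. This is the idea behind R\'enyi's mixing limit theorem \cite{renyi}, and the proof of Theorem~\ref{thm:exact} applies his argument to the weights $\pi_m(x)$. Theorem~\ref{thm:bayes} is a standard use of the Neyman--Pearson lemma \cite{np}. The symmetry identity in Lemma~\ref{lem:match} is a classical fact about order statistics.

\section{Conclusion}

The layer theorem of \cite{odw} follows from one second-moment identity and the sign of one linear function. Its conclusion that the mean score falls to chance level holds for the sampler itself, by a martingale argument. Its conclusion that there is only one peak holds in the normal model, but not for every LLM.

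\appendix

\section{Working Hypothesis}\label{app:hyp}

We idealize the hash function as in \cite[Section~2.1 and Appendix~A]{odw}. Every position has a fresh seed, and the entries $g_{t,\ell}(v)$ are i.i.d.\ over $(t,\ell,v)$. The randomness used to draw candidates and break ties is independent of the tables. An unwatermarked text is also independent of the tables, so its $g$-values are i.i.d.\ with law $f_g$. The TPR and FPR are averaged over the tables.

\section{Prerequisites}\label{app:pre}

Besides the law of large numbers and the central limit theorem (CLT) for i.i.d.\ variables, we quote two classical results.

\medskip\noindent\textbf{Neyman--Pearson lemma} \cite{np}. Among randomized tests between two fixed laws with FPR at most $\epsilon$, the likelihood ratio test with FPR exactly $\epsilon$ has the largest TPR. We use this only for Theorem~\ref{thm:bayes}.

\medskip\noindent\textbf{Berry--Esseen inequality} \cite[Section~XVI.5]{feller}. If the $\xi_i$ are independent and centered, with total variance $s^2>0$, then
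\[
\sup_u\Big|\Pr\Big(\sum_i\xi_i\le su\Big)-\Phi(u)\Big|\le\frac6{s^3}\sum_i\E|\xi_i|^3 .
\]
We use this only for the error estimate after (\ref{eq:h}). There the centered values satisfy $|\xi_i|\le2\sqrt3$, and $s^2\ge2mT/3$ by Lemma~\ref{lem:match}. So the bound is at most $12\sqrt3/s=O(1/\sqrt{mT})$.

\section{Proofs for Mean Score}

\subsection{Proof of Lemma~\ref{lem:match}}\label{app:match}

Let $Y,Y'$ be independent standardized values. The winner's value is distributed as $Y$ with probability $1-a$, and as $\max(Y,Y')$ with probability $a$. Since $Y$ is symmetric about $0$, the two terms on the left of
\[
\max(Y,Y')^2+\min(Y,Y')^2=Y^2+Y'^2
\]
have the same law. Each therefore has mean $1$, and the winner's second moment is $1$.

For fair signs, $\E\max(Y,Y')=\frac34-\frac14=\frac12$. For uniform values on $[-\sqrt3,\sqrt3]$, the expected maximum lies two thirds of the way along the interval, at $1/\sqrt3$. In both cases the winner's mean is $a/\lambda$. \qed

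\subsection{Proof of Theorem~\ref{thm:main} and Corollaries~\ref{cor:uni}--\ref{cor:peak}}\label{app:trend}

By (N3), $(S_m,Q_m)=(mS_1,mQ_1)$ for $m\le M$. By (N2), $(S_m,Q_m)=(S_M,Q_M)$ for $m\ge M$. Substituting in (\ref{eq:h}) gives (\ref{eq:main}). The constants are positive because $z>0$, $\lambda>1$ and $0<Q_m\le S_m\le mT$.

Now regard $h$ as a function of the real variable $u=\sqrt m$. For $u\le\sqrt M$ it equals $(\hat A-Au)/B$, which decreases. For $u\ge\sqrt M$,
\[
\frac{dh}{du}=\frac{d}{du}\,\frac{\hat Au-\hat B}{\sqrt{\hat Cu^2-\hat D}}
=\frac{\hat B\hat Cu-\hat A\hat D}{(\hat Cu^2-\hat D)^{3/2}},
\]
which has the sign of $u-u_0$, where $u_0=\hat A\hat D/(\hat B\hat C)$. The two pieces agree at $\sqrt M$. So $h$ decreases up to $u=\max(\sqrt M,u_0)$ and increases afterwards, which proves Corollary~\ref{cor:uni}.

Since $\hat D\le\hat B$, we have $u_0\le z/(\lambda\sqrt T)$, and this is at most $\sqrt M$ when $\lambda^2MT\ge z^2$. Finally, $h\to\hat A/\sqrt{\hat C}=z$, so $\nTPR_m\to1-\Phi(z)=\epsilon$. This proves Corollary~\ref{cor:peak}. \qed

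\subsection{Proof of Lemma~\ref{lem:mart}}

Fix $x$. Let $q_{t,m}$ be the law, given the tables, of the $m$-layer winner at position $t$ after the prefix $x_{<t}$. Then $\pi_m(x)=\prod_tq_{t,m}(x_t)$.

Layer $m+1$ plays a match between two independent draws from $q_{t,m}$. Averaged over the new table, each entrant wins with probability $1/2$, whichever tokens they are. Hence $\E[q_{t,m+1}\mid\F_m]=q_{t,m}$. Different positions use independent new tables, so the conditional expectation of the product factors. This gives $\E[\pi_{m+1}(x)\mid\F_m]=\pi_m(x)$.

It follows that $\|\pi_m(x)-\pi_k(x)\|_2^2=\E[\pi_m(x)^2]-\E[\pi_k(x)^2]$ for $m\ge k$. The sequence $\E[\pi_m(x)^2]$ is thus non-decreasing, and it is at most $1$, so it converges. As there are finitely many texts, $\delta_k\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}

Fix $k$. For $m\ge k$, replacing $\pi_m$ by $\pi_k$ in (\ref{eq:exact}) changes the sum by at most $\delta_k$. Since $\pi_k(x)$ is $\F_k$-measurable,
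\[
\Big|\TPR_m-\sum_x\E\big[\pi_k(x)\Pr(Z_m(x)>z\mid\F_k)\big]\Big|\le\delta_k .
\]
Conditioning on $\F_k$ fixes only $kT$ of the $mT$ i.i.d.\ summands of $Z_m(x)$. By the CLT, the conditional probability tends to $1-\Phi(z)=\epsilon$ as $m\to\infty$. By bounded convergence and $\sum_x\pi_k(x)=1$, the whole sum tends to $\epsilon$. Thus $\limsup_m|\TPR_m-\epsilon|\le\delta_k$, and we let $k\to\infty$.

Exactly calibrated thresholds tend to $z$ by the CLT. The conditional probability of flagging $x$ then still tends to $\epsilon$, however ties are treated, and the same proof applies. \qed

\subsection{Proof of Proposition~\ref{prop:two}}

We use an LLM that ignores its context, so that positions are independent. It has $\lfloor c\sqrt T\rfloor$ \emph{coin} positions, each uniform on two tokens, and one \emph{wide} position, uniform on $N$ tokens. All other positions are deterministic. We choose $c,m_2,T,m_3,N$ in this order.

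\medskip\noindent\textbf{Step 1: One coin position.} Let $s_m$ be the expected sum of the winner's $m$ standardized values at a coin position. Lemma~\ref{lem:match} gives $s_1=1/(2\lambda)>0$. Apply Lemma~\ref{lem:mart} to a text consisting of this position alone. For $m\ge k$ we have $\E[Z_m(x)\mid\F_k]=\sqrt{k/m}\,Z_k(x)$ and $\|Z_m(x)\|_2=1$. By Cauchy--Schwarz,
\[
\frac{|s_m-s_k|}{\sqrt m}=\Big|\sum_x\E\big[(\pi_m(x)-\pi_k(x))Z_m(x)\big]\Big|\le\delta_k .
\]
Letting $m\to\infty$ and then $k\to\infty$ shows that $s_m/\sqrt m\to0$.

\medskip\noindent\textbf{Step 2: The first peak and the valley.} Fix $c$ and $m$, and let $T\to\infty$. The contribution of the deterministic positions to $Z_m$ tends in law to a standard normal. That of the coin positions tends in probability to $cs_m/\sqrt m$. That of the wide position is at most $\sqrt{3m/T}$ in absolute value. Hence
\[
\TPR_m\to1-\Phi(z-cs_m/\sqrt m),\qquad\text{uniformly in }N.
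\]
Choose $c$ so that this limit exceeds $1-\eta$ at $m=1$. By Step~1, choose $m_2>1$ at which it is below $\epsilon+\eta$. Then fix $T$ so large that $\TPR_1>1-\eta$ and $\TPR_{m_2}<\epsilon+\eta$ for every $N$.

\medskip\noindent\textbf{Step 3: The second peak.} For $N\ge2^m$, let $D$ be the event that the $2^m$ candidates at the wide position are distinct. Then $\Pr(D)\ge1-4^m/N$. Given $D$, the winner's values are $m$ independent copies of $\max(Y,Y')$. This follows by induction on $m$, because the final match compares two fresh values that are independent of both finalists' earlier values.

So, given $D$, the law of $Z_m$ does not depend on $N$, and the sum at the wide position is $m/\lambda+o(m)$ in probability. The sum at any other position is one of at most two centered random walks, and is $o(m)$ in probability. Since $T$ is fixed, $\Pr(Z_m>z\mid D)\to1$. Choose $m_3>m_2$ at which this probability exceeds $1-\eta/2$, and then take $N\ge2\cdot4^{m_3}/\eta$. This gives $\TPR_{m_3}>1-\eta$. \qed

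\section{Proofs for Bayesian Score}

\subsection{Proof of Theorem~\ref{thm:bayes}}

Let $G_m(x)=(g_{t,\ell}(x_t))_{t\le T,\,\ell\le m}$, and let $\varphi$ be a test with values in $[0,1]$ that reads this array. Its TPR against the $m$-layer sampler is $\sum_x\E[\pi_m(x)\varphi(G_m(x))]$. This is at most $|\V|^T$ times its FPR, so the likelihood ratio exists. Since $G_m(x)$ is $\F_m$-measurable, Lemma~\ref{lem:mart} gives
\[
\sum_x\E\big[\pi_{m+1}(x)\,\varphi(G_m(x))\big]=\sum_x\E\big[\pi_m(x)\,\varphi(G_m(x))\big].
\]
Thus the $m$-layer Bayesian test, applied to the first $m$ layers of the $(m+1)$-layer scheme, keeps both its FPR and its TPR. By the Neyman--Pearson lemma, the $(m+1)$-layer Bayesian test does at least as well. \qed

\end{document}
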